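\documentclass[12pt,reqno]{amsart}
\usepackage{geometry,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\Li}{Li}

\title[Design Capacity of Tomography]{The Design Capacity\\ of Tomographic Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In tomographic compressive sensing the cameras fix the zero pattern of the measurement matrix, and only its non-zero entries can be chosen. We determine what the best choice achieves. Suppose that every ray consists of $d$ cells and meets $\mu\le 3/2$ random particles on average, and that two rays share at most one cell. Then the number of cameras needed for exact recovery by non-negativity is asymptotically $\mu\log d/K(\mu)$, where $K(\mu)=\pi^2/6-\Li_2(e^{-\mu})$. With more cameras, a matrix with boundedly many distinct entries recovers the particles stably. With fewer, every non-negative matrix fails once its entries carry a small random error. Both statements follow from an expansion criterion for arbitrary geometries. At low densities the optimal design admits $e$ times as many particles as the binary matrix, and for $\mu\ge 0.2$ it needs fewer measurements than the Donoho--Tanner law prescribes for Gaussian matrices.
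\end{abstract}

\maketitle

\section{Introduction}

Imaging particles in a fluid with a few cameras leads to a linear system
\begin{equation}\label{eq:system}
Ax=b,\qquad x\ge 0,\qquad A\in\R_+^{m\times n},\qquad m\ll n,
\end{equation}
whose rows are rays and whose columns are cells of the volume. The particles occupy a random set of about $k$ cells. If $k$ is too large, then \eqref{eq:system} acquires further solutions, which place \emph{ghosts} in empty cells.

Petra and Schn\"orr \cite{PS} asked where this transition occurs. They pointed out that the geometry dictates which entries of $A$ vanish, so that only the non-zero entries are left to the designer. They perturbed these entries at random and reported a gain by a factor of about three. Their thresholds rest on expected dimensions of a reduced system and on experiments. The thresholds of fully random matrices served as an ideal, which they could not establish for tomography.

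Behind this work lies a more basic question. \emph{Given the geometry, how many particles can be recovered by the best choice of the non-zero entries?} An answer requires an optimal construction, and also an obstruction that applies to all matrices with the given pattern, however irregular their entries are. We provide both.

Let every ray have $d$ cells and meet $\mu\le 3/2$ particles on average. The rule of thumb reported in \cite{PS} is $\mu=0.05$. We prove that the critical numbers of cameras and of measurements, optimized over the entries, are
\begin{equation}\label{eq:law}
\ell_{crit}\sim\frac{\mu\log d}{K(\mu)},\qquad
m_{crit}\sim\frac{k\log(n/k)}{K(\mu)},\qquad
K(\mu)=\int_0^\mu\log\frac{1}{1-e^{-u}}\,du .
\end{equation}
Thus locating a particle costs $\log(n/k)$, and an optimally weighted ray supplies $K(\mu)$. The geometry is deterministic, and the viewing directions are arbitrary.

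\subsection*{Contribution and Organization}
Section \ref{sec:prelim} fixes the model and reviews related work. Section \ref{sec:main} introduces an expansion constant $\Gamma$ of the incidence graph and states our main results: no design works if $\Gamma$ is below $\log(n/k)$, and some design works if a truncated version of $\Gamma$ is above it. Formula \eqref{eq:law} follows. The two directions are proved in Sections \ref{sec:ghosts} and \ref{sec:graded}. Section \ref{sec:discussion} compares the optimum with random perturbations and with fully random matrices. It also treats bounded volumes, and shows that for the three cameras of \cite{PS} no design improves the order $d^{3/2}$ by more than a logarithmic factor.

\subsection*{Notation}
We write $[d]=\{1,\dots,d\}$, $|X|$ for cardinality, $v_X$ for the restriction of a vector to $X$, and $\one[\cdot]$ for indicators. Logarithms are natural, and $\Li_2(z)=\sum_{j\ge1}z^j/j^2$. Asymptotic statements refer to sequences of instances. \emph{With high probability} means with probability tending to one.

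\section{Preliminaries}\label{sec:prelim}

\subsection{Imaging Setup and Representation}

A \textbf{geometry} $G$ consists of a set $C$ of $n$ \textbf{cells} and a family $R$ of $m$ non-empty subsets of $C$, the \textbf{rays}. We assume throughout:
\begin{equation}\label{eq:geometry}
\begin{gathered}
\text{two rays have at most one cell in common,}\\
\text{every cell lies on at least $2$ and at most $\ell$ rays.}
\end{gathered}
\end{equation}
The geometry is \textbf{$(\ell,d)$-regular} if every cell lies on exactly $\ell$ rays and every ray has $d$ cells. We then call $\ell$ the number of \textbf{cameras}. One example is the cube $[d]^3$ with its axis-parallel lines, studied in \cite{PS}. Another is the periodic volume $\Z_d^D$, $d$ prime, with all lines in any $\ell$ directions.

A \textbf{design} is a matrix $A=(a_{rc})$ with $a_{rc}>0$ for $c\in r$ and $a_{rc}=0$ otherwise. For $0<\veps\le 1/2$, its \textbf{$\veps$-perturbation} $\tilde A$ has the entries
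\begin{equation}\label{eq:perturbation}
\tilde a_{rc}=a_{rc}(1+\veps\xi_{rc}),\qquad \xi_{rc}\text{ independent and uniform on }[-1,1].
\end{equation}
For a binary matrix this is the perturbation of \cite{PS}, up to a scaling of the columns that does not affect recovery. For a general design it models the finite accuracy with which entries can be realized.

Every cell holds a \textbf{particle} with probability $p$, independently of the other cells and of the perturbation. Let $S$ be the set of occupied cells, and put
\[
k=pn,\qquad \mu_r=p|r|,\qquad L=\log(1/p)=\log(n/k).
\]
A matrix $A$ \textbf{recovers} $S$ if
\begin{equation}\label{eq:recovery}
Av=0,\quad v_{C\setminus S}\ge0\qquad\Longrightarrow\qquad v=0 .
\end{equation}
Equivalently, a non-negative vector $x^*$ with support $S$ is the only non-negative solution of $Ax=Ax^*$, whatever its intensities are. A matrix that recovers $S$ also recovers every subset of $S$.

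\subsection{Deviation Bounds}

Intersecting rays create dependencies. We control them by the following inequality, in the manner of \cite{GLSS}.

\begin{theorem}[Finner \cite{Finner}]\label{thm:finner}
Let $f_1,f_2,\dots$ be finitely many non-negative functions of a family of independent random variables, such that each variable enters at most $\ell$ of the functions. Then $\EE\prod_i f_i\le\prod_i(\EE f_i^\ell)^{1/\ell}$.
\end{theorem}

\begin{lemma}\label{lem:read}
Let $Y_i\in[0,\delta]$ be functions as in Theorem \ref{thm:finner}, with $\sum_i\EE Y_i\le2$. Then, for $0<\zeta\le1$,
\[
\Pr\Big(\Big|\sum_i(Y_i-\EE Y_i)\Big|\ge\zeta\Big)\le2\exp\Big(-\frac{\zeta^2}{8\ell\delta}\Big).
\]
\end{lemma}
\begin{proof}
Since $e^x\le1+x+x^2$ for $|x|\le1$, Theorem \ref{thm:finner} gives $\EE\exp(s\sum_i(Y_i-\EE Y_i))\le\exp(2\ell\delta s^2)$ for $|s|\ell\delta\le1$. Apply Markov's inequality with $s=\pm\zeta/(4\ell\delta)$.
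\end{proof}

\begin{lemma}\label{lem:contraction}
Let $g_c=(g_{rc})_r$ be independent random vectors with at most $m$ coordinates, and suppose that $\sum_c g_{rc}^2\le V$ surely for every $r$. Then, for $f(x)=x$ and for $f(x)=|x|$,
\[
\EE\sup_{\|y\|_1\le1}\Big|\sum_c\big(f(\langle y,g_c\rangle)-\EE f(\langle y,g_c\rangle)\big)\Big|\le4\sqrt{2V\log(2m)}.
\]
\end{lemma}
\begin{proof}
By symmetrization and the contraction principle \cite[Lemma 6.3, Thm.~4.12]{LT}, the left side is at most $4\EE\|\sum_c\pm g_c\|_\infty$, with independent random signs. Given the $g_c$, each coordinate of this sum is subgaussian with variance proxy $V$.
\end{proof}

\subsection{Related Work}

\subsubsection{Strong Recovery}
The closest earlier result is due to Khajehnejad, Dimakis, Xu and Hassibi \cite{KDXH}. Consider the condition that every set of at most $r_0$ cells meets at least as many rays as it has elements. It is necessary for the recovery of all $r_0$-sparse vectors, and after a perturbation it is sufficient for all non-negative vectors of sparsity below $r_0/\ell$. This characterizes the graphs that admit a good design in the worst case, up to a factor $\ell$. See \cite{WXT} for binary matrices. Worst case guarantees are very poor in tomography \cite[Sect.~4]{PS}. Our criterion is an average case counterpart with a sharp constant.

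\subsubsection{Weak Recovery}
For Gaussian matrices and severe undersampling, Donoho and Tanner \cite{DT05,DT09} found the threshold $m\sim2k\log(n/m)$. Recent work gives conditions under which structured matrices share the Gaussian transition, see e.g.~\cite{Proj}. For perturbed random graphs, a sufficient condition appears in \cite[Sect.~4.1]{KDXH}. Tomographic matrices are examined in \cite{PS,PSS} through the \emph{reduced system}, which remains after the dark rays and their cells are deleted. There, Wendel's theorem \cite{Wendel} suggests twice as many columns as rows as the ideal limit. Related thresholds for binary signals are known for graph projections of random hypergraphs \cite{BGPY}. These results concern a particular matrix or ensemble. We know of no earlier sharp weak threshold for the best matrix with a prescribed tomographic pattern.

\subsubsection{Origin of the Techniques}
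With widely separated weights, a ray essentially reports its most heavily weighted particle. This is the principle of tropical and cascaded group testing \cite{WGV,MKB}, and our elimination of empty cells is a linear analogue of the tropical COMP rule \cite{PJA}. Our ghost intensities are products of functions of single rays, like the multiplicative line-of-sight estimate of particle tomography \cite{AS}. The potential in Lemma \ref{lem:balance} is built from the Lov\'asz extension of a submodular function \cite{Lovasz}.

\section{Expansion, Design, and Weak Recovery}\label{sec:main}

\subsection{The Expansion Constant}

The function
\[
\kappa(u)=-\log(1-e^{-u}),\qquad u>0,
\]
is positive, strictly decreasing, convex, and its own inverse. For $\tau>0$ put $\kappa_\tau=\min(\kappa,\tau)$ and
\[
K(s)=\int_0^s\kappa(u)\,du=\frac{\pi^2}{6}-\Li_2(e^{-s}),\qquad K_\tau(s)=\int_0^s\kappa_\tau(u)\,du .
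\]
Both functions are increasing and concave, and
\begin{equation}\label{eq:truncation}
0\le K(s)-K_\tau(s)\le\int_\tau^\infty\kappa(u)\,du\le2e^{-\tau}.
\end{equation}

\begin{definition}
The \textbf{expansion constant} of $G$ at density $p$ is
\begin{equation}\label{eq:Gamma}
\Gamma=\min_{\emptyset\ne X\subseteq C}\ \frac{1}{p|X|}\sum_{r\in R}K\big(p|r\cap X|\big).
\end{equation}
Replacing $K$ by $K_\tau$ defines $\Gamma_\tau\le\Gamma$.
\end{definition}

Ordinary expansion counts each ray that meets $X$ once. In \eqref{eq:Gamma}, a ray is counted according to the expected number of particles that it meets within $X$.

\subsection{Weak Reconstruction: Limits and Guarantees}

\begin{theorem}[Necessity]\label{thm:necessary}
Suppose that $\mu_r\le3/2$ for all rays and that
\begin{equation}\label{eq:necessary}
e^{\Gamma-L}\,\ell^{8}\,\veps^{-3}\log^2m\longrightarrow0 .
\end{equation}
Then, for every design $A$, with high probability the $\veps$-perturbation $\tilde A$ does not recover $S$.
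\end{theorem}

No bound on the entries of $A$ or on their ratios is assumed, and $\ell$ may be constant.

\begin{theorem}[Sufficiency]\label{thm:sufficient}
Fix $\eta,\tau,\Lambda>0$. Suppose that
\begin{equation}\label{eq:standing}
p\to0,\qquad \log n\le\Lambda L,\qquad \ell\le\Lambda L,\qquad \mu_r\le\Lambda\quad\text{for all }r,
\end{equation}
and that $\Gamma_\tau\ge(1+\eta)L$. Then there are a constant $M'$ and a design $A$, with entries in a fixed finite set, for which the following holds with high probability. For every $\tilde A$ with $\frac12A\le\tilde A\le\frac32A$ entrywise,
\begin{equation}\label{eq:stable}
\|v\|_1\le\frac{M'}{L}\,\|\tilde Av\|_1\qquad\text{whenever}\quad v_{C\setminus S}\ge0 .
\end{equation}
In particular, $A$ and all its perturbations recover $S$.
\end{theorem}

Applied to $v=x-x^*$, inequality \eqref{eq:stable} bounds the error of any non-negative vector $x$ by its residual. Recovery is therefore stable under noise. For regular geometries the two theorems meet.

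\begin{theorem}[Design capacity]\label{thm:capacity}
Fix $\mu>0$ and $\eta\in(0,1)$. Consider $(\ell,d)$-regular geometries with $d\to\infty$ and $\ell+\log n=O(\log d)$, and let $p=\mu/d$.
\begin{itemize}
\item[(a)] If $\ell\ge(1+\eta)\mu\log d/K(\mu)$, then some design has the properties stated in Theorem \ref{thm:sufficient}.
\item[(b)] If $\ell\le(1-\eta)\mu\log d/K(\mu)$ and $\mu\le3/2$, then for every design and every $\veps\in[d^{-\eta/4},1/2]$, with high probability the $\veps$-perturbation does not recover $S$.
\end{itemize}
\end{theorem}
\begin{proof}
By concavity, $K(p|r\cap X|)\ge K(\mu)|r\cap X|/d$, with equality for $X=C$. Hence
\begin{equation}\label{eq:regular}
\Gamma=\ell K(\mu)/\mu,\qquad\text{and likewise}\qquad\Gamma_\tau=\ell K_\tau(\mu)/\mu .
\end{equation}
Moreover $L=\log d-\log\mu$. In case (a), \eqref{eq:truncation} gives $\Gamma_\tau\ge(1+\eta/2)L$ for a large constant $\tau$ and all large $d$. In case (b), $e^{\Gamma-L}\veps^{-3}\le\mu d^{-\eta/4}$ and $m\le\ell n$, so \eqref{eq:necessary} holds.
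\end{proof}

\section{Ghost Solutions}\label{sec:ghosts}

This section proves Theorem \ref{thm:necessary}. We first rescale the columns so that no cell has a high relative weight on too many of its rays. On each ray separately, we then move the intensity of the particles to the cells around them. Multiplying these local rules gives an approximate ghost solution, which the perturbation allows us to make exact.

\subsection{Balancing the Columns}

\begin{lemma}\label{lem:balance}
Let $X$ attain the minimum in \eqref{eq:Gamma}. For every design $A$ there are numbers $t_c>0$, $c\in X$, and $u_{rc}>0$, $c\in r\cap X$, with the following properties.
\begin{itemize}
\item[(a)] $\sum_{r\ni c}\kappa(u_{rc})\le\Gamma$ for all $c\in X$.
\item[(b)] For every ray $r$ and every set $Y=\{c\in r\cap X\colon a_{rc}t_c>\theta\}$, $\theta\ge0$,
\begin{equation}\label{eq:positions}
u_{rc}\le p|Y|\quad(c\in Y),\qquad\sum_{c\in Y}u_{rc}=\tfrac12\,p|Y|^2 .
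\end{equation}
\end{itemize}
Furthermore, $p|X|\ge\frac12e^{L-\Gamma}$.
\end{lemma}
\begin{proof}
The numbers $\Delta_j=\big(K(pj)-K(p(j-1))\big)/p$ decrease strictly, and $\Delta_j\ge\kappa(p(j-\frac12))$ by convexity. Put $d_r=|r\cap X|$. For $h\in\R^X$ define
\[
\Phi(h)=\sum_r\max_{j_r}\sum_{c\in r\cap X}\Delta_{j_r(c)}\,(h_c+\log a_{rc})-\Gamma\sum_{c\in X}h_c ,
\]
where $j_r$ ranges over the bijections $r\cap X\to[d_r]$. The maximizers are the rankings along which $a_{rc}e^{h_c}$ does not increase.

Let $\Phi_0$ be the same function without the terms $\log a_{rc}$. Then $\Phi-\Phi_0$ is bounded. Since $X$ attains the minimum, $\Phi_0$ is unchanged when a constant is added to $h$. For $h\ge0$ and $X_s=\{c\in X\colon h_c>s\}$ we have
\[
\Phi_0(h)=\int_0^\infty\Big(\frac1p\sum_rK(p|r\cap X_s|)-\Gamma|X_s|\Big)\,ds\ge0 .
\]
So the convex polyhedral function $\Phi$ is bounded below and attains its minimum at some $h$. Put $t_c=e^{h_c}$. The condition $0\in\partial\Phi(h)$ provides, for each ray, a random maximizing ranking $j_r$ such that $\sum_{r\ni c}\EE\Delta_{j_r(c)}=\Gamma$ for every $c\in X$. Put $u_{rc}=p(\EE j_r(c)-\frac12)$. Jensen's inequality gives (a). Every maximizing ranking assigns the ranks $1,\dots,|Y|$ to $Y$, which gives (b).

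For the last claim, note that $e^{\kappa(u)}\ge1/u$ and $u_{rc}\le pd_r$. By (a), any two rays $r,r'$ through a cell of $X$ satisfy $p^2d_rd_{r'}\ge e^{-\Gamma}$. Choose $r$ with the least positive $d_r$, and through each $c\in r\cap X$ choose another ray $r_c$. By \eqref{eq:geometry} these rays are distinct, and
\[
|X|\ge\sum_cd_{r_c}-\binom{d_r}{2}\ge\frac12\sum_cd_{r_c}\ge\frac{e^{-\Gamma}}{2p^2}.\qedhere
\]
\end{proof}

\subsection{Redistribution Along a Ray}

\begin{definition}\label{def:redistribution}
Let $r$ be a set of cells with weights $\alpha_c>0$. Put $N=|S\cap r|$ and $b=\sum_{c\in S\cap r}\alpha_c$. A \textbf{redistribution} with bounds $B_c\ge1$ is a family of non-negative functions $\rho_c$ of $S\cap r$, indexed by $c\in r$, such that
\begin{subequations}\label{eq:redistribution}
\begin{gather}
\EE\rho_c=1,\qquad\EE\rho_c^2\le B_c,\label{eq:R1}\\
p\sum_{c\in r}\alpha_c\rho_c=b,\label{eq:R2}\\
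\rho_c\le2B_cN,\qquad\alpha_c\rho_c\le2B_cb.\label{eq:R3}
\end{gather}
\end{subequations}
\end{definition}

By \eqref{eq:R2}, the intensities $p\rho_c$ produce the same measurement as the particles. By \eqref{eq:R1}, they also have the same means as the occupation variables. The next lemma is the source of the sharp constant. It shows that the bounds need only depend on the order of the weights, and not on their sizes.

\begin{lemma}\label{lem:ray}
Let $p|r|\le3/2$. Suppose that numbers $u_c>0$ satisfy \eqref{eq:positions} for all sets $Y(\theta)=\{c\in r\colon\alpha_c>\theta\}$. Then there is a redistribution with bounds $B_c=e^{\kappa(u_c)}$.
\end{lemma}
\begin{proof}
Consider first a single non-empty set $Y=Y(\theta)$. Put
\[
j=|Y|,\qquad s=pj\le\tfrac32,\qquad N_Y=|S\cap Y|,\qquad q=\Pr(N_Y\ge1).
\]
Then $q\ge1-e^{-s}\ge s/2$. For $c\in Y$ define
\begin{equation}\label{eq:layer}
\rho_c^Y=(1-\gamma_c)\frac{\one[N_Y\ge1]}{q}+\gamma_c\frac{N_Y}{s},\qquad\gamma_c=2\Big(1-\frac{u_c}{s}\Big).
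\end{equation}
Clearly $\EE\rho_c^Y=1$. By \eqref{eq:positions}, the $\gamma_c$ lie in $[0,2]$ and have average $1$, so $p\sum_{c\in Y}\rho_c^Y=N_Y$. Using $1/q\le2/s$ in the two cases $\gamma_c\le1$ and $\gamma_c\ge1$, we get
\begin{equation}\label{eq:layer-bound}
0\le\rho_c^Y\le2N_Y/s\le2N_Y/u_c\le2B_cN_Y .
\end{equation}

We turn to the second moment. The variables $\one[N_Y\ge1]/q$ and $N_Y/s-\one[N_Y\ge1]/q$ are orthogonal, whence
\[
\EE(\rho_c^Y)^2=\frac1q+\gamma_c^2\Big(1+\frac1s-\frac1j-\frac1q\Big).
\]
Enumerate $Y$. Given $N_Y\ge1$, the index of the first particle has decreasing probabilities on $[j]$, so its mean is at most $(j+1)/2$. Therefore $s/q=\EE[N_Y\mid N_Y\ge1]\ge1+p(j-1)/2$, and the last bracket is at most $1/2$. With $x=u_c/s$ this yields
\[
\EE(\rho_c^Y)^2\le\frac{1}{1-e^{-s}}+2(1-x)^2 .
\]
On the other hand $4\sinh^2(w/2)\le\frac43w^2$ for $0\le w\le\frac32$. Thus
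\[
B_c-\frac1{1-e^{-s}}=\int_{u_c}^s\frac{dw}{4\sinh^2(w/2)}\ge\frac{3(1-x)}{4sx}\ge\frac{1-x}{2x}\ge2(1-x)^2,
\]
and $\EE(\rho_c^Y)^2\le B_c$.

Finally, put $\rho_c=\alpha_c^{-1}\int_0^{\alpha_c}\rho_c^{Y(\theta)}\,d\theta$. Jensen's inequality gives \eqref{eq:R1}. The identity $\int_0^\infty N_{Y(\theta)}\,d\theta=b$ gives \eqref{eq:R2}, and together with \eqref{eq:layer-bound} it gives \eqref{eq:R3}.
\end{proof}

\subsection{From Rays to the Volume}

\begin{proposition}\label{prop:ghost}
Let $A$ be a design, let $\mu_r\le3/2$ for all rays, and let $t_c>0$ for $c$ in a non-empty set $X\subseteq C$. Suppose that on each set $r\cap X$ the weights $\alpha_{rc}=a_{rc}t_c$ admit a redistribution $\rho_{rc}$ with bounds $B_{rc}$. Let $\tilde a_{rc}=a_{rc}(1+\veps_{rc}\xi_{rc})$, where $0<\sigma\le\veps_{rc}\le\bar\sigma\le\frac12$, and put
\[
\tilde B_{rc}=(1+\bar\sigma^2/3)B_{rc},\qquad\Theta=p\,\max_{c\in X}\prod_{r\ni c}\tilde B_{rc}.
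\]
If $m\to\infty$ and $\Theta\,\ell^5\sigma^{-3}\log^2m\to0$, then with high probability there is a vector $x'\ge0$, supported in $X\setminus S$, such that
\begin{equation}\label{eq:ghost}
(\tilde Ax')_r=\tilde b_r:=\sum_{c\in S\cap X\cap r}\tilde a_{rc}t_c\qquad\text{for all }r\in R .
\end{equation}
In this event $\tilde A$ does not recover $S$, unless $S\cap X=\emptyset$.
\end{proposition}
\begin{proof}
The last sentence follows by subtracting from $x'$ the vector with entries $t_c$ on $S\cap X$. To prove \eqref{eq:ghost}, delete all cells outside $X$. Set
\[
\zeta=\frac{\sigma}{30\ell},\qquad N_0=2\log m,\qquad Q=\frac{\ell N_0}{\zeta},\qquad\delta=2Q\Theta .
\]
The hypothesis gives
\begin{equation}\label{eq:small}
\ell\delta\log m=o(\zeta^2),\qquad\ell N_0\Theta=o(\zeta).
\end{equation}
Note also that $p\le p\tilde B_{rc}\le\Theta$. The counts $N_r=|S\cap r|$ satisfy $\EE e^{N_r}\le14$. Hence, with high probability, $N_r\le N_0$ for all rays.

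By the \emph{data} of a cell we mean its occupation and, if it is occupied, its variables $\xi_{rc}$. The data of distinct cells are independent. Let $\mc F$ be generated by the data of all cells, and $\mc F_r$ by those of the cells on $r$.

\smallskip\noindent\emph{Step 1: Construction.}
Let $b_r=\sum_{c\in S\cap r}\alpha_{rc}$ and $\tilde\rho_{rc}=\rho_{rc}\tilde b_r/b_r$, where $0/0=1$. Given $S$, the ratio $\tilde b_r/b_r$ lies in $[\frac12,\frac32]$, has mean $1$, and has second moment at most $1+\bar\sigma^2/3$. Thus
\begin{equation}\label{eq:tilde}
\begin{gathered}
\EE\tilde\rho_{rc}=1,\qquad\EE\tilde\rho_{rc}^2\le\tilde B_{rc},\qquad p\sum_{c\in r}\alpha_{rc}\tilde\rho_{rc}=\tilde b_r,\\
\tilde\rho_{rc}\le3\tilde B_{rc}N_r,\qquad\alpha_{rc}\tilde\rho_{rc}\le2\tilde B_{rc}\tilde b_r .
\end{gathered}
\end{equation}
Write $\pi_{rc}=\tilde\rho_{rc}/\tilde B_{rc}$. Call a cell $c$ \emph{admissible} if it is empty and $\prod_{r'\ni c,\,r'\ne r}\pi_{r'c}\le Q$ for every ray $r\ni c$. Define the $\mc F$-measurable vector
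\[
z_c=p\,t_c\,\one[c\text{ admissible}]\prod_{r\ni c}\tilde\rho_{rc}.
\]
The last inequality of \eqref{eq:tilde} shows that every single ghost is faint:
\begin{equation}\label{eq:faint}
a_{rc}z_c\le\delta\,\tilde b_r\qquad(c\in r).
\end{equation}
In particular, $z$ vanishes on all rays without particles.

\smallskip\noindent\emph{Step 2: The vector $z$ nearly reproduces every measurement.}
Fix a ray $r$ and condition on $\mc F_r$, assuming $1\le N_r\le N_0$. Denote the conditional expectation by $\EE'$. Let $c\in r$ be empty. The other rays $r'$ through $c$ meet $r$, and each other, only in $c$. So the variables $\tilde\rho_{r'c}$ are conditionally independent, and each has its original law conditioned on $c\notin S$. By \eqref{eq:tilde}, $\EE[\tilde\rho_{r'c}\one[c\in S]]\le3p\tilde B_{r'c}(1+\mu_{r'})\le8\Theta$. Consequently
\[
1-8\Theta\le\EE'\tilde\rho_{r'c}\le\frac1{1-p},\qquad\EE'[\tilde\rho_{r'c}\pi_{r'c}]\le\frac1{1-p}.
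\]
The product $W_c=\prod_{r'\ni c,\,r'\ne r}\tilde\rho_{r'c}$ therefore satisfies $\EE'W_c=1+O(\ell\Theta)=1+o(\zeta)$. Since $\pi_{rc}\le3N_0$, Markov's inequality gives
\begin{align*}
\EE'\big[W_c\one[c\text{ not admissible}]\big]
&\le\frac1Q\sum_{r''\ni c}\EE'\Big[W_c\prod_{r'\ni c,\,r'\ne r''}\pi_{r'c}\Big]\\
&\le\frac{3\ell N_0}{Q(1-p)^{\ell}}\le4\zeta .
\end{align*}
The occupied cells contribute at most $2\Theta N_0\tilde b_r=o(\zeta)\tilde b_r$ to the sum in \eqref{eq:tilde}. Summing over the empty cells, we obtain $|\EE'(Az)_r-\tilde b_r|\le5\zeta\tilde b_r$.

The variables $Y_c=a_{rc}z_c/\tilde b_r$, $c\in r$, lie in $[0,\delta]$ by \eqref{eq:faint}. A cell outside $r$ lies on at most $\ell$ rays, each of which meets $r$ at most once. Its data thus enter at most $\ell$ of the $Y_c$. Lemma \ref{lem:read}, \eqref{eq:small} and a union bound show that, with high probability,
\begin{equation}\label{eq:approximate}
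|(Az)_r-\tilde b_r|\le6\zeta\,\tilde b_r\qquad\text{for all }r .
\end{equation}

\smallskip\noindent\emph{Step 3: Exact correction.}
Condition on $\mc F$ and assume \eqref{eq:approximate}. The variables $\xi_{rc}$ of the empty cells are still independent and uniform. For the cells with $z_c>0$ consider the independent vectors
\[
g_c=\big(\tilde a_{rc}z_c/\tilde b_r\big)_{r\colon\tilde b_r>0},\qquad\bar g_c=\EE g_c .
\]
By \eqref{eq:faint} and \eqref{eq:approximate}, $|\sum_c\bar g_{rc}-1|\le6\zeta$ and $\sum_cg_{rc}^2\le5\delta$. A uniform variable $\xi$ on $[-1,1]$ satisfies $\EE|x+s\xi|\ge|s|/2$ for all $x,s$. Hence
\[
\EE|\langle y,g_c\rangle|\ge\frac\sigma2\max_{r\ni c}|y_r|\bar g_{rc}\ge\frac{\sigma}{2\ell}\sum_{r\ni c}|y_r|\bar g_{rc},
\]
and so $\sum_c\EE|\langle y,g_c\rangle|\ge15\zeta(1-6\zeta)\|y\|_1\ge12\zeta\|y\|_1$. By \eqref{eq:small}, the bound of Lemma \ref{lem:contraction} is $o(\zeta)$. With high probability, therefore,
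\[
\sum_c|\langle y,g_c\rangle|\ge9\zeta\|y\|_1\quad\text{for all }y,\qquad\Big\|\one-\sum_cg_c\Big\|_\infty\le9\zeta ,
\]
where $\one$ is the all-ones vector. The first sum is the support function of the convex set $\{\sum_cw_cg_c\colon|w_c|\le1\}$. This set thus contains the cube of radius $9\zeta$, and with it $\one-\sum_cg_c$. For the corresponding coefficients $w_c$, the vector $x'_c=(1+w_c)z_c$ satisfies \eqref{eq:ghost}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:necessary}]
Take $X$ attaining the minimum in \eqref{eq:Gamma}. By Lemma \ref{lem:balance} and \eqref{eq:necessary}, $p|X|\to\infty$. So $S\cap X\ne\emptyset$ with high probability, and $m\to\infty$ because $n\le\binom m2$.

Divide $[1-\veps,1+\veps]$ into $\ell$ equal intervals, and condition on the interval that contains each factor $1+\veps\xi_{rc}$. Absorb the midpoints into the design. The remaining perturbation has the form required by Proposition \ref{prop:ghost}, with $\sigma=2\veps/(3\ell)$ and $\bar\sigma=1/\ell$. Applied to the new design, Lemmas \ref{lem:balance} and \ref{lem:ray} yield numbers $t_c$ and redistributions with $\prod_{r\ni c}B_{rc}\le e^\Gamma$. Thus $\Theta\le2e^{\Gamma-L}$, and \eqref{eq:necessary} implies the hypothesis of Proposition \ref{prop:ghost}. Its estimates are uniform in the design, so the conditioning can be removed.
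\end{proof}

\section{Graded Systems}\label{sec:graded}

This section proves Theorem \ref{thm:sufficient}. We assume \eqref{eq:standing} throughout.

\subsection{A Criterion for Stable Recovery}

Give each incidence $c\in r$ a \textbf{level} $\lambda_{rc}\in\{0,\dots,I\}$. The associated \textbf{graded design} is $a_{rc}=M^{-\lambda_{rc}}$, where $M>1$. A ray with $\lambda_{rc}=0$ is an \textbf{anchor} of $c$. Put
\[
H_{rc}=\{c'\in r\setminus\{c\}\colon\lambda_{rc'}\le\lambda_{rc}\}.
\]
The ray $r$ is \textbf{clear} for $c$ if $H_{rc}$ contains no particle. In the reduced system of \cite{PS}, an empty cell is excluded by a dark ray. In a graded system, clear rays serve the same purpose.

\begin{proposition}\label{prop:graded}
Fix $I\ge0$ and $\theta\in(0,1)$. Suppose that every cell $c$ has at least $\theta L$ anchors and satisfies
\begin{equation}\label{eq:graded}
\sum_{r\ni c}\kappa\big(p|H_{rc}|+\theta\big)\ge(1+\theta)L .
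\end{equation}
Then, for a constant $M=M(\theta,\Lambda)$, the graded design satisfies the conclusion of Theorem \ref{thm:sufficient}.
\end{proposition}
\begin{proof}
Set
\[
\beta=\tfrac12e^{-\Lambda}(1-e^{-\theta}),\qquad\gamma=\tfrac12\theta\,\kappa(\Lambda+1),\qquad h=\frac{\gamma L}{\log(1/\beta)} .
\]
Then $2\gamma\le\theta$, $\beta^{h}=p^{\gamma}$ and $h\le\theta L/2$. Call an empty cell \emph{exceptional} if it has fewer than $h$ clear rays, and an occupied cell \emph{exceptional} if it has fewer than $h$ clear anchors. Let $T$ be the set of exceptional cells.

\smallskip\noindent\emph{Step 1: Exceptional cells are rare.}
Put $\phi_{rc}=\beta$ if $r$ is clear for $c$, and $\phi_{rc}=1$ otherwise. As $p|H_{rc}|\le\Lambda$, for small $p$ we have
\[
\EE\phi_{rc}\le1-(1-p)^{|H_{rc}|}+\beta\le\exp\big(-\kappa(p|H_{rc}|+\theta)\big).
\]
Moreover,
\begin{equation}\label{eq:exceptional}
\one[c\in T]\le p^{-\gamma}\prod_{r\ni c}\phi_{rc}+p^{-\gamma}\,\one[c\in S]\prod_{r\text{ anchor of }c}\phi_{rc}.
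\end{equation}
The factors in each term are independent by \eqref{eq:geometry}. By our two hypotheses, each term has expectation at most $p^{1+\gamma}$.

\smallskip\noindent\emph{Step 2: Exceptional cells do not cluster.}
Fix an integer $J>\Lambda/\gamma$. We claim that, uniformly over distinct cells $c_1,\dots,c_J$,
\begin{equation}\label{eq:joint}
\Pr(c_1,\dots,c_J\in T)=O\big(p^{(1+\gamma)J}\big).
\end{equation}
Multiply the bounds \eqref{eq:exceptional} and consider one of the $2^J$ resulting products. Drop every factor $\phi_{rc_i}$ whose ray contains another $c_j$. There are at most $J^2$ such factors, and they lie in $[\beta,1]$. The remaining factors belong to distinct rays. Let $Z$ be the set of cells, other than $c_1,\dots,c_J$, that lie on at least two of these rays. Then $|Z|\le(J\ell)^2$.

Let $\phi'_{rc_i}\le\phi_{rc_i}$ be the value computed from $S\setminus Z$. A cell of $Z$ lies on at most one ray through each $c_i$, so
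\[
\prod\phi_{rc_i}\le\beta^{-J|S\cap Z|}\prod\phi'_{rc_i}.
\]
The variables $|S\cap Z|$, $\one[c_i\in S]$ and the remaining $\phi'_{rc_i}$ depend on disjoint sets of cells. Also $\EE\beta^{-J|S\cap Z|}\le\exp(p|Z|\beta^{-J})\le2$ for small $p$. The product under consideration thus has expectation at most $2\beta^{-J^2}p^{(1+\gamma)J}$. This proves \eqref{eq:joint}.

The rays through a given cell contain at most $\ell\Lambda/p$ cells. The probability that, for some cell, they contain $J$ exceptional ones is at most
\[
n(\ell\Lambda/p)^J\,O\big(p^{(1+\gamma)J}\big)=O\big(L^Jp^{\gamma J-\Lambda}\big)=o(1).
\]
We may therefore assume that, for every cell $c$, at most $J\le h/2$ rays through $c$ contain an exceptional cell other than $c$. The rest of the proof is deterministic.

\smallskip\noindent\emph{Step 3: Stability.}
Let $v_{C\setminus S}\ge0$ and $w=\tilde Av$. Split the non-exceptional cells into the empty ones, $E$, and the occupied ones, $P$.

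Consider a ray $r$. Let $j$ be the least level of a particle on it, or $j=I+1$ if there is none. An empty cell for which $r$ is clear has level at most $j-1$. All empty cells contribute non-negatively to $w_r$, so
\[
\sum_{c\in r\setminus S\colon r\text{ clear for }c}v_c\le2M^I|w_r|+\frac3M\|v_r\|_1 .
\]
Summing over all rays gives
\begin{equation}\label{eq:E}
h\|v_E\|_1\le2M^I\|w\|_1+\frac{3\ell}{M}\|v\|_1 .
\end{equation}

A cell $c\in P$ has at least $h/2$ clear anchors without exceptional cells. On such a ray all other cells of level $0$ belong to $E$. Hence $|v_c|\le2|w_r|+3\|v_{r\cap E}\|_1+\frac3M\|v_r\|_1$. Each ray serves at most one $c\in P$ in this way, and so
\begin{equation}\label{eq:P}
\frac h2\|v_P\|_1\le2\|w\|_1+3\ell\|v_E\|_1+\frac{3\ell}{M}\|v\|_1 .
\end{equation}

A cell $c\in T$ has at least $h/2$ anchors on which it is the only exceptional cell. The same argument gives
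\begin{equation}\label{eq:T}
\frac h2\|v_T\|_1\le2\|w\|_1+3\ell\big(\|v_E\|_1+\|v_P\|_1\big).
\end{equation}

The ratio $\ell/h$ is bounded in terms of $\theta$ and $\Lambda$. Substituting \eqref{eq:E} into \eqref{eq:P}, and both into \eqref{eq:T}, we get
\[
\|v\|_1\le M_0\Big(\frac{M^I}{h}\|w\|_1+\frac1M\|v\|_1\Big)
\]
with $M_0=M_0(\theta,\Lambda)\ge1$. The choice $M=2M_0$ yields \eqref{eq:stable}.
\end{proof}

\subsection{Choice of the Levels}

\begin{proof}[Proof of Theorem \ref{thm:sufficient}]
Given an ordering of $C$, let $j_r(c)$ be the rank of $c$ within $r$, and let $U_{rc}$ be uniform on the interval $\big(p(j_r(c)-1),\,pj_r(c)\big)$. For any $y\in\R_+^C$, ordering the cells by decreasing $y_c$ gives
\[
\sum_cy_c\sum_{r\ni c}\EE\kappa_\tau(U_{rc})=\int_0^\infty\frac1p\sum_rK_\tau\big(p|r\cap\{y>s\}|\big)\,ds\ge\Gamma_\tau\sum_cy_c .
\]
By the minimax theorem, there is a random ordering for which
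\begin{equation}\label{eq:marginals}
\sum_{r\ni c}\EE\kappa_\tau(U_{rc})\ge\Gamma_\tau\quad\text{for all }c,\qquad p\sum_{c\in r}\Pr(U_{rc}\le u)\le u\quad\text{for all }r,\ u\ge0 .
\end{equation}
The second property holds for every ordering. The first implies that every cell lies on at least $L/\tau$ rays. As \eqref{eq:marginals} involves only marginal laws, we may redraw the $U_{rc}$ independently.

Fix $\delta\in(0,1)$ with $\Lambda(\Lambda+3)e^\tau\delta\le\eta/4$, and mark each incidence independently with probability $\delta$. Call a cell \emph{good} if at least $\delta L/(2\tau)$ of its incidences are marked and $\sum_{r\ni c}\kappa_\tau(U_{rc})\ge(1+\eta/2)L$. By Chebyshev's inequality, every cell is good with probability $1-O(1/L)$. Condition on all cells being good. Distinct cells remain independent, and probabilities concerning a single cell grow by a factor of at most $1+o(1)$.

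Put $\lambda_{rc}=0$ for marked incidences and $\lambda_{rc}=\lceil U_{rc}/\delta\rceil$ otherwise. These levels are at most $I=\lceil\Lambda/\delta\rceil$. Let $n_{ri}$ be the number of cells of level at most $i$ on $r$. By \eqref{eq:marginals}, $p\,\EE n_{ri}\le(1+o(1))(i+\Lambda)\delta$. Hoeffding's inequality gives
\[
\Pr\big(p\,n_{ri}>(i+\Lambda+1)\delta\big)\le\exp\big(-\delta^2/(2\Lambda p)\big).
\]
Since $m\le\ell n$ is polynomial in $1/p$, some outcome avoids all these events. For this outcome $p|H_{rc}|\le U_{rc}+(\Lambda+2)\delta$. The function $\kappa_\tau$ has Lipschitz constant at most $e^\tau$, because $|\kappa'|=e^\kappa-1$. For $\theta\le\delta$ it follows that
\[
\sum_{r\ni c}\kappa(p|H_{rc}|+\theta)\ge(1+\eta/2)L-\ell e^\tau(\Lambda+3)\delta\ge(1+\eta/4)L .
\]
Proposition \ref{prop:graded} applies with $\theta=\min\{\delta,\delta/(2\tau),\eta/4\}$.
\end{proof}

\begin{remark}
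Optimal designs can be very simple. View $\Z_d^3$ along $\ell$ distinct directions whose third coordinate is $1$, and cut it into $I$ slabs of nearly equal depth. Let camera $i$ see slab $j$ with gain $M^{-((i+j)\bmod I)}$. The sum in \eqref{eq:graded} is then $(1+o(1))\frac\ell I\sum_{j=1}^I\kappa(\mu j/I+\theta)$. For large $I$ and small $\theta$, this is within any prescribed relative error of $\ell K(\mu)/\mu$. So these explicit designs attain Theorem \ref{thm:capacity}(a).
\end{remark}

\section{Critical Values and Discussion}\label{sec:discussion}

\subsection{Random Perturbations versus Optimal Designs}

\begin{proposition}\label{prop:binary}
In the setting of Theorem \ref{thm:capacity}, let $\mu\le3/2$, let $A$ be the binary design, and fix $\veps\in(0,1/2]$.
\begin{itemize}
\item[(a)] If $\ell\,\kappa(\mu)\ge(1+\eta)\log d$, then with high probability $A$ and $\tilde A$ recover $S$.
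\item[(b)] If $\ell\log\big((1+1/\mu)(1+\veps^2/3)\big)\le(1-\eta)\log d$, then with high probability $\tilde A$ does not recover $S$.
\end{itemize}
\end{proposition}
\begin{proof}
For (a), use Proposition \ref{prop:graded} with $I=0$ and small $\theta$. For (b), use Proposition \ref{prop:ghost} with $X=C$, $t_c=1$, $\sigma=\bar\sigma=\veps$, and the redistribution $\rho_{rc}=N_r/\mu$, whose bounds are $1+1/\mu$. Then $\Theta\le\mu d^{-\eta}$. Finally, \eqref{eq:geometry} gives $n\ge d^2/2$, so $S\ne\emptyset$ with high probability.
\end{proof}

Write $\ell=\nu\log d$ and let $\nu\to0$ after $d\to\infty$. From $0\le\kappa(u)+\log u\le u/2$ we obtain
\begin{equation}\label{eq:small-mu}
\log(e/\mu)\le K(\mu)/\mu\le\log(e/\mu)+\mu/4 .
\end{equation}
The critical density of the best design is thus asymptotic to $e\cdot e^{-1/\nu}$. By Proposition \ref{prop:binary}, that of the perturbed binary matrix lies asymptotically between $e^{-1/\nu}$ and $(1+\veps^2/3)e^{-1/\nu}$. For the value $\veps=0.1$ used in \cite{PS}, these two bounds differ by a third of a percent. In this regime, therefore, grading the entries gains essentially the factor $e$, and no choice of entries gains more.

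\subsection{Comparison with Fully Random Matrices}

A regular geometry has $m=\ell k/\mu$ rays. The Donoho--Tanner law $m\sim2k\log(n/m)$ therefore corresponds to $\nu=2\mu$. Table \ref{tab:values} shows that optimal tomographic designs fall below this value for $\mu\ge0.2$. By Theorem \ref{thm:capacity}(a), they save at least the factor $2K(\mu)$, which tends to $\pi^2/3$ as $\mu\to\infty$.

\begin{table}[ht]
\begin{tabular}{l|ccccc}
particles per ray $\mu$ & 0.05 & 0.2 & 0.5 & 1 & 1.5\\ \hline
best design (exact) & 0.25 & 0.38 & 0.55 & 0.81 & 1.07\\
binary, $\veps=0.1$ (lower bound) & 0.33 & 0.56 & 0.91 & 1.44 & 1.94\\
Gaussian law & 0.10 & 0.40 & 1.00 & 2.00 & 3.00
\end{tabular}
\medskip
\caption{Critical values of $\nu=\ell/\log d$ as $d\to\infty$, rounded.}
\label{tab:values}
\end{table}

The limit suggested by Wendel's theorem is exceeded at every density. The reduced system has at most $\ell n/d$ rows, and its expected number of columns is at least $n(1-(1-p)^{d-1})^\ell$. The ratio is at least $d^{1-\nu\kappa(\mu)-o(1)}$. At the critical value $\nu=\mu/K(\mu)$ the exponent is positive, since $K(\mu)>\mu\kappa(\mu)$. For $\mu=0.05$ it is about $0.246$. Graded systems thus remain uniquely solvable when the ratio of columns to rows is a power of $d$ rather than $2$.

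\subsection{A Fixed Number of Cameras is Not Enough}

\begin{corollary}
Fix $\ell\ge2$ and $\veps\in(0,1/2]$. Consider $(\ell,d)$-regular geometries with $d\to\infty$ and $\log n=O(\log d)$, and put $\mu=pd$. If $\mu^{\ell-1}d/\log^2d\to\infty$, then for every design, with high probability the $\veps$-perturbation does not recover $S$.
\end{corollary}
\begin{proof}
Since recovery passes to subsets, we may assume $\mu\le1$. By \eqref{eq:regular} and \eqref{eq:small-mu}, $e^{\Gamma-L}=O\big(1/(\mu^{\ell-1}d)\big)$. Apply Theorem \ref{thm:necessary}.
\end{proof}

For the cube with three cameras, every design fails in this sense once $k/(d^{3/2}\log d)\to\infty$. The reduced system of \cite{PS} becomes square at $k\sim\sqrt2\,d^{3/2}$. Up to a logarithmic factor, this order is a limit of the geometry itself.

\subsection{Bounded Volumes}

Let $G_d$ be the cube $[d]^D$ with all lattice lines in $\ell\ge2$ given directions. Its rays have different lengths, so \eqref{eq:regular} does not apply. Nevertheless the gap between $\Gamma$ and $\Gamma_\tau$ can be closed by a slight change of the side length.

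\begin{proposition}
Let $\eta\in(0,1)$, $d'=d+\lceil\eta d\rceil$ and $k=pd^D$, and let $m'$ be the number of rays of $G_{d'}$. At the same density $p$,
\[
(1-\eta)\,\Gamma(G_{d'})-\frac{2e^{-\tau}m'}{\eta^{D+1}k}\ \le\ \Gamma_\tau(G_d)\ \le\ \Gamma(G_d).
\]
\end{proposition}
\begin{proof}
Let $X$ attain $\Gamma_\tau(G_d)$, and put $h=\lceil\eta d\rceil$ and $J=\lceil\eta h^D/|X|\rceil$. Let $Y\subseteq[d']^D$ be the union of $J$ translates of $X$ by independent uniform vectors of $[h]^D$. Two translates share at most $|X|^2/h^D$ cells on average. Some outcome therefore has $|Y|\ge(1-\eta)J|X|$. By \eqref{eq:truncation} and the subadditivity of $K_\tau$,
\[
\Gamma(G_{d'})\,p|Y|\le\sum_rK(p|r\cap Y|)\le Jp|X|\,\Gamma_\tau(G_d)+2e^{-\tau}m' .
\]
Divide by $Jp|X|\ge\eta^{D+1}k$.
\end{proof}

Assume \eqref{eq:standing}, $\mu_r\le3/2$ and $m'=O(kL)$, and fix $\eta$ and $\veps$. If $\Gamma(G_d)\le(1-\eta)L$, then the perturbation of every design for $G_d$ fails. If $(1-\eta)\Gamma(G_{d'})\ge(1+2\eta)L$, then Theorem \ref{thm:sufficient} applies to $G_d$ with a large constant $\tau$. Up to these arbitrarily small margins, $\Gamma=\log(n/k)$ is the threshold for non-periodic volumes as well.

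\section{Conclusions}

The best performance of a tomographic matrix with a given zero pattern is governed by the expansion constant \eqref{eq:Gamma}. For regular geometries with at most $3/2$ particles per ray this gives the exact law \eqref{eq:law}, which is attained by designs with finitely many gain levels.

The necessary condition concerns uniqueness among all non-negative vectors. It does not restrict decoders that use further information, such as known intensities. Three questions remain open. We have not shown that graded designs are optimal for $\mu>3/2$, which would make $6/\pi^2$ the best constant in $m\sim\mathrm{const}\cdot k\log(n/k)$ over all fixed densities. Our exact ghost solutions require a random error in the entries, although a polynomially small one suffices. Finally, for a fixed number of cameras we obtain an upper bound on the number of particles, but not the optimal constant.

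\end{document}
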